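# A Short Proof of the Gordon-type Inequality for Kronecker-Structured Random Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Jiang's uniform concentration theorem for row-wise tensored sketches acting on rank-1 tensors. A deterministic inequality on four test vectors reduces the theorem to a moment bound for one fixed tensor. For subgaussian factors, that bound follows by expanding a power. For the tensored Hadamard sketch, it follows by replacing each randomly signed factor with a random sparse vector. We retain the dependence on the degree and on the subgaussian parameter. We also make explicit the logarithmic factor suppressed in the original Hadamard bound, and show that it cannot be omitted.

## 1 Introduction

Many guarantees in sketching and signal recovery rest on a random matrix being nearly isometric on a prescribed set. Jiang [8] studied this property when both the signals and the rows of the matrix are rank-1 tensors, and bounded the embedding dimension by the complexities of the individual factor sets. We give a simpler proof of that result, beginning with its Gaussian model.

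### 1.1 Gordon's inequality

For $T\subset\mathbb S^{n-1}$, let $w(T)=\mathbb E\sup_{u\in T}\langle g,u\rangle$, where $g$ is a standard Gaussian vector. Let $a_m\approx\sqrt m$ be the mean length of a standard Gaussian vector in $\mathbb R^m$.

**Theorem 1** (Gordon [7]). *If $G\in\mathbb R^{m\times n}$ has independent standard Gaussian entries, then with probability at least $1-2e^{-t^2/2}$,*
$$\sup_{u\in T}\big|\|Gu\|-a_m\big|\le w(T)+t .$$

Thus about $w(T)^2/\epsilon^2$ rows give distortion $\epsilon$. We recall this only for comparison.

### 1.2 Contributions

Fix nonempty sets $T^1,\dots,T^d\subset\mathbb S^{n-1}$ and write $\phi(t)=\max(t,t^2)$. The guarantee we seek for a random matrix $S\in\mathbb R^{m\times n^d}$ is
$$\big|\|Sx\|^2-1\big|\le\phi(\epsilon)\qquad\text{for all }x=u^1\otimes\cdots\otimes u^d,\quad u^j\in T^j. \tag{1}$$
The version for cones follows by homogeneity. The main result of [8], Theorem 2 there and here, gives (1) for the two sketches defined below. Our contributions are as follows.

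1. **Fixed tensors (Section 3).** We show that a randomly signed unit vector can be replaced, inside the $p$-th moment of any quadratic form, by random $p$-sparse unit vectors. Doing this once per factor reduces Tensor-SRHT to the classical restricted isometry property (RIP). No Hanson–Wright inequality or higher-order chaos estimate is needed.

2. **General sets (Section 4).** We bound each increment of $\|Sx\|$ deterministically by the distortion at four test points. One telescoping sum then proves the theorem for both sketches. This replaces the three-part multi-resolution property, the two cut-off scales and the five error terms of [8].

3. **The logarithmic factor (Appendix C).** We show that the Tensor-SRHT bound is false if its suppressed logarithmic factor is dropped altogether.

The only imported tools are textbook ones: decoupling, symmetrization, the volumetric covering bound, and the inequalities of Hoeffding and Dudley. We include a proof of the RIP bound.

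**Definition 1** (Tensor-SRHT). *Let $n$ be a power of $2$, let $H_n$ be the Walsh–Hadamard matrix with entries $\pm1$, and put $N=n^d$. Let $\Phi\in\mathbb R^{m\times N}$ have rows $h_i/\sqrt m$, where $h_1,\dots,h_m$ are independent, uniformly chosen rows of $H_n^{\otimes d}$. The sketch is $S=\Phi(D_1\otimes\cdots\otimes D_d)$, where the $D_j$ are diagonal matrices of independent random signs, independent of each other and of $\Phi$.*

**Definition 2** (Tensor-Subgaussian). *The rows of $S$ are $m^{-1/2}v_i^1\otimes\cdots\otimes v_i^d$ for $i\in[m]$. The vectors $v_i^j\in\mathbb R^n$ are independent, and for every unit vector $u$ and every $p\ge2$,*
$$\mathbb E\langle v_i^j,u\rangle^2=1,\qquad \|\langle v_i^j,u\rangle\|_{L_p}\le\sqrt{\sigma p}.$$

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|Y\|_{L_p}=(\mathbb E|Y|^p)^{1/p}$, and $C$ is an absolute constant that may change between occurrences. We often use $K\phi(t)\le\phi(Kt)$ for $K\ge1$.

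## 2 Related Work

The proof in [8] extends the multi-resolution argument of Oymak, Recht and Soltanolkotabi [11] from vectors to tensors. It takes its finite-set estimates from Ahle and Knudsen [2].

Chaining the norm rather than its square goes back to Schechtman [13] and to Liaw, Mehrabian, Plan and Vershynin [10]. Diao, Hu, Ulyanov and Wang [5] extend that method to independent $\alpha$-subexponential rows, using a Hanson–Wright inequality. Taking $\alpha=2/d$ in their result gives the subgaussian case for centered rows, with an unspecified dependence on $d$ and a higher power of $\sigma$. Our Lemma 5 is a deterministic version of the case distinction in [5, 10]. It assumes nothing about the rows, so it also applies to Tensor-SRHT.

For fixed degree and subgaussian factors, Chen and Sanz-Alonso [4] obtain sharper bounds from a theory of multi-product empirical processes, with constants depending implicitly on the degree. Abdalla and Vershynin [1] treat symmetric tensors through matrix deviation. These results do not cover Tensor-SRHT.

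Krahmer and Ward [9] showed that an RIP matrix with random column signs is a Johnson–Lindenstrauss (JL) embedding. Bamberger, Krahmer and Ward [3] extended this to Kronecker signs and arbitrary tensors, using Latała's chaos estimates, with an unspecified constant $C(d)$. Inequality (3) below is a rank-1 version of their theorem with constant $13^d$. Its proof combines sampling in the spirit of Maurey's empirical method with factor-by-factor conditioning, as in the generalized Khintchine inequality of [2]. We are not aware of an earlier statement of the underlying comparison, Lemma 2.

## 3 Discrete JL through Moments

We need just one property of the sketch, a variant of the JL moment property (see [2]).

**Definition 3** (Moment property). *A random matrix $S$ has the $\kappa$-moment property if, for every unit rank-1 tensor $x$ and every even $p\ge2$,*
$$\big\|\,\|Sx\|^2-1\big\|_{L_p}\le\phi(\kappa p^{d/2}). \tag{2}$$

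For independent rows, this follows from the classical moment expansion. A sharper estimate appears in [2].

**Lemma 1** (Tensor-Subgaussian). *Tensor-Subgaussian has the moment property with $\kappa=4(2e\sigma)^d/\sqrt m$.*

The rows of Tensor-SRHT share their random signs. The next lemma handles this dependence.

**Lemma 2** (Sparse replacement). *Let $u\in\mathbb S^{n-1}$, let $p\ge2$ be even, and let $\zeta=Du$ with $D$ a diagonal matrix of independent random signs. There is a random pair $(a,b)$ of $p$-sparse unit vectors such that*
$$\|\zeta^\top B\zeta\|_{L_p}\le13\,\|a^\top Bb\|_{L_p}\qquad\text{for every }B\in\mathbb R^{n\times n}.$$

The law of $(a,b)$ does not depend on $B$, so the lemma can be applied to each factor in turn. What remains is the action of $\Phi$ on sparse vectors. Let $U_s$ be the set of unit vectors in $\mathbb R^N$ with at most $s$ nonzero entries, and put
$$\delta_s=\max_{y\in U_s}\big|\|\Phi y\|^2-1\big|.$$
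The following bound is classical [12], [6, Chapter 12]. We need it also for distortions above $1$, as in [11].

**Lemma 3** (RIP). *For $\eta>0$, with probability at least $1-e^{-\eta}$,*
$$\delta_s\le\phi\Big(C\sqrt{s(\log^4(2N)+\eta)/m}\Big)\qquad\text{for all }s\ge1 .$$

**Lemma 4** (Tensor-SRHT). *For every fixed $\Phi$, unit rank-1 tensor $x$ and even $p\ge2$, with moments taken over the signs,*
$$\big\|\,\|Sx\|^2-1\big\|_{L_p}\le13^d\,\delta_{2p^d}. \tag{3}$$
*Consequently, given any $\Phi$ in the event of Lemma 3, Tensor-SRHT has the moment property with $\kappa=C^d\sqrt{(\log^4(2n)+\eta)/m}$.*

## 4 A Multi-scale Approach: Chaining the Norm

### 4.1 Preliminaries

An admissible sequence for $T$ is a sequence of successively finer partitions $\mathcal A_l$ of $T$ with $|\mathcal A_0|=1$ and $|\mathcal A_l|\le2^{2^l}$. Write $\mathcal A_l(u)$ for the cell containing $u$. Talagrand's functional [15] is
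$$\gamma_\alpha(T)=\inf_{(\mathcal A_l)}\ \sup_{u\in T}\ \sum_{l\ge0}2^{l/\alpha}\operatorname{diam}\mathcal A_l(u).$$
For a confidence parameter $\eta>0$, set
$$\Gamma=\max\Big\{1,\sum_{j=1}^d\gamma_{2/d}(T^j)\Big\},\qquad \Lambda=d^d\,\Gamma^2+(1+\eta)^d .$$
The maximum with $1$ matters only when all the sets have small diameter. The proof in [8] takes the sum to be at least $d$.

### 4.2 From fixed points to increments

**Lemma 5** (Four test vectors). *For $u,v\in\mathbb S^{n-1}$ there is a set $F$ of at most four unit vectors such that every linear map $Q:\mathbb R^n\to\mathbb R^m$ satisfies*
$$\big|\|Qu\|-\|Qv\|\big|\le8\,\|u-v\|\,\max_{y\in F}\big|\|Qy\|-1\big| .$$

When we change one factor of a tensor at a time, all the test tensors have rank one. The moment property therefore controls the increments of $\|Sx\|$, and the standard generic chaining argument [15] gives the following bound.

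**Lemma 6** (Uniform deviation). *If $S$ has the $\kappa$-moment property, then with probability at least $1-e^{-\eta}$,*
$$\sup_{u^j\in T^j}\big|\|S(u^1\otimes\cdots\otimes u^d)\|-1\big|\le65e\,2^d\kappa\sqrt\Lambda .$$

### 4.3 Embedding of general sets

**Theorem 2** (Gordon-type inequality for row-wise tensored sketches). *For all $\epsilon,\eta>0$, the guarantee (1) holds with probability at least $1-e^{-\eta}$ in each of the following cases:*

1. *$S$ is Tensor-Subgaussian and $m\ge C^d\sigma^{2d}\epsilon^{-2}\big(d^d\Gamma^2+(1+\eta)^d\big)$.*
2. *$S$ is Tensor-SRHT and $m\ge C^d\epsilon^{-2}\big(d^d\Gamma^2+(1+\eta)^d\big)\big(\log^4(2n)+\eta\big)$.*

*Remark (comparison with [8]).* Part 1 gives the stated bound $C^d\sigma^{2d}\epsilon^{-2}d^d\Gamma^2$ of [8] for every $\eta\le d\,\Gamma^{2/d}$, with no logarithmic loss. The proof in [8] has $\Gamma^2(d^d+(1+\eta)^d)$ in place of our smaller quantity $\Lambda$.

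If also $\eta\le\log^4(2n)$, part 2 gives the stated bound $C^d\epsilon^{-2}d^d\Gamma^2$ multiplied by $\log^4(2n)$. Polylogarithmic factors are suppressed in [8]; see the proof of Lemma 4 there. Ours is the same as in the case $d=1$ of [11]. Appendix C shows that some dependence on $n$ is unavoidable. It also shows that the power $\eta^{d+1}$ cannot be lowered to the power $\eta^d$ that appears in the proof in [8].

## 5 Discussion

Lemma 6 applies to any linear sketch satisfying (2), and (3) holds for any matrix $\Phi$. Better RIP estimates therefore carry over directly to tensor embeddings. We have not optimized the power of the logarithm, and we do not treat the separate recursive sketch of [8, Section 5].

## A Proofs for Section 3

**Proof of Lemma 1.** Write $\|Sx\|^2-1=\frac1m\sum_iY_i$, where $Y_i=\prod_j\langle v_i^j,u^j\rangle^2-1$. The $Y_i$ are independent and centered. They satisfy $\|Y_i\|_{L_q}\le Kq^d$ with $K=2(2\sigma)^d$, and $K\ge1$ because Definition 2 forces $2\sigma\ge1$. For integers $2\le q\le p$, the bounds $q^q\le e^qq!$ and $q!\le p^{q-1}$ give
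$$\frac{\mathbb E|Y_i|^q}{q!}\le(Ke^d)^q\,p^{(d-1)(q-1)} .$$

Expand $\mathbb E(\sum_iY_i)^p$ by the multinomial theorem. A nonzero term involves $k\le p/2$ distinct indices, with exponents $q_1,\dots,q_k\ge2$ summing to $p$. There are at most $2^p$ such lists of exponents in total. Each list contributes at most
$$\binom mk\,p!\,(Ke^d)^p\,p^{(d-1)(p-k)}\le(Ke^d)^p\,m^k\,p^{d(p-k)},$$
since $p!/k!\le p^{p-k}$. Dividing by $m^p$ and taking $p$-th roots,
$$\Big\|\frac1m\sum_iY_i\Big\|_{L_p}\le2Ke^d\max_{1\le k\le p/2}\Big(\frac{p^d}m\Big)^{1-k/p}\le\phi\Big(2Ke^d\sqrt{p^d/m}\Big).\qquad\square$$

The next proof uses decoupling [6, Theorem 8.11]. If $\zeta$ has independent centered coordinates and $\zeta'$ is an independent copy, then for every square matrix $B$ and $p\ge1$,
$$\Big\|\sum_{i\ne j}B_{ij}\zeta_i\zeta_j\Big\|_{L_p}\le4\,\|\zeta^\top B\zeta'\|_{L_p}. \tag{4}$$

**Proof of Lemma 2.** Draw $p$ independent indices from the distribution $(u_1^2,\dots,u_n^2)$, and let $\nu_i$ count the occurrences of $i$. With independent random signs $\tau_i$, define
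$$\xi_i=\tau_i\sqrt{\nu_i/p}.$$
Then $\xi$ is a $p$-sparse unit vector, and $\mathbb E\xi\xi^\top=\operatorname{diag}(u_i^2)$.

We compare monomials of degree $p$ in $\xi$ and in $\zeta$. If some exponent is odd, both have mean zero. Otherwise the exponents are $2k_i$, with $\sum_ik_i=k=p/2$. Write $(t)_k=t(t-1)\cdots(t-k+1)$. The factorial moments of the multinomial distribution give
$$\mathbb E\prod_i\xi_i^{2k_i}\ge p^{-k}\,\mathbb E\prod_i(\nu_i)_{k_i}=\frac{(p)_k}{p^k}\prod_iu_i^{2k_i}\ge2^{-k}\,\mathbb E\prod_i\zeta_i^{2k_i}.$$
These even monomials have nonnegative coefficients in $\langle\cdot,z\rangle^p$. Hence
$$\|\langle\zeta,z\rangle\|_{L_p}\le\sqrt2\,\|\langle\xi,z\rangle\|_{L_p}\qquad\text{for all }z\in\mathbb R^n. \tag{5}$$

The diagonal part of $\zeta^\top B\zeta$ is the constant $\sum_iB_{ii}u_i^2=\mathbb E\,\xi^\top B\xi$. For the off-diagonal part, apply (4), and then apply (5) conditionally to $\zeta$ and to $\zeta'$. With $\xi'$ an independent copy of $\xi$, this gives
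$$\|\zeta^\top B\zeta\|_{L_p}\le\|\xi^\top B\xi\|_{L_p}+8\,\|\xi^\top B\xi'\|_{L_p}.$$
Let $(a,b)$ be $(\xi,\xi)$ or $(\xi,\xi')$ according to an independent fair coin. Each norm on the right is at most $2^{1/p}\|a^\top Bb\|_{L_p}$, and $9\sqrt2<13$. $\square$

For Lemma 3 we recall the argument of Rudelson and Vershynin [12]. It uses Dudley's inequality in the following form, obtained by integrating the tail bound in [16, Theorem 8.1.6]. Let $U\ni0$ lie in the unit ball of a norm $\|\cdot\|_*$, and let $\mathcal N(r)$ be the least number of balls of radius $r$ covering $U$. Suppose $c:U\to\mathbb R^m$ satisfies $c(0)=0$ and $\|c(y)-c(y')\|\le R\|y-y'\|_*$. Then, for a vector $\tau$ of independent random signs and $p\ge2$,
$$\Big\|\sup_{y\in U}|\langle\tau,c(y)\rangle|\Big\|_{L_p}\le CR\Big(\int_0^1\sqrt{\log\mathcal N(r)}\,dr+\sqrt p\Big). \tag{6}$$

**Proof of Lemma 3.** It suffices to treat $s\le N$. Put $L=\log(2N)$, $U=U_s\cup\{0\}$ and $\|y\|_*=\|H_n^{\otimes d}y\|_\infty/\sqrt s$. On $U$ we have $\|y\|_*\le\|y\|_1/\sqrt s\le1$. For $0<r\le1$,
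$$\log\mathcal N(r)\le\min\{N\log(3/r),\ CL^2/r^2\}.$$
The first bound is volumetric. The second is Maurey's argument. Each $y\in U$ is the mean of a random vector with values in $\{0,\pm\sqrt s\,e_1,\dots,\pm\sqrt s\,e_N\}$. By Hoeffding's inequality, the average of $k=\lceil3L/r^2\rceil$ independent copies is at $\|\cdot\|_*$-distance more than $r$ from $y$ with probability at most $2Ne^{-kr^2/2}<1$. There are at most $(2N+1)^k$ such averages, which proves the bound. Splitting the integral in (6) at $r=N^{-1/2}$ shows that it is at most $CL^2$.

Let $c(y)=(\langle h_i,y\rangle^2/m)_{i\le m}$. Factoring the difference of squares gives, for $y,y'\in U$,
$$\|c(y)-c(y')\|\le\sqrt{s/m}\,\|y-y'\|_*\,\|\Phi(y+y')\|\le2\sqrt{s(1+\delta_s)/m}\,\|y-y'\|_* .$$
Since $\mathbb Eh_ih_i^\top=I$, symmetrization [6, Lemma 8.4] gives the first inequality below. The second follows from (6), applied conditionally on the $h_i$:
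$$\|\delta_s\|_{L_p}\le2\Big\|\sup_{y\in U}|\langle\tau,c(y)\rangle|\Big\|_{L_p}\le t\sqrt{1+\|\delta_s\|_{L_p}},\qquad t=C\sqrt{s(L^4+p)/m}.$$
Hence $\|\delta_s\|_{L_p}\le\phi(2t)$. With $p=2+\eta+\log N$, Markov's inequality gives $\mathbb P(\delta_s>e\,\phi(2t))\le e^{-\eta}/N$. A union bound over $s\le N$ finishes the proof. $\square$

**Proof of Lemma 4.** Put $A=\Phi^\top\Phi-I$ and $\zeta^j=D_ju^j$. Then
$$\|Sx\|^2-1=(\zeta^1\otimes\cdots\otimes\zeta^d)^\top A\,(\zeta^1\otimes\cdots\otimes\zeta^d).$$
For each $u^j$, take the pair $(a^j,b^j)$ of Lemma 2, independently of everything else. When all factors except the $j$-th are fixed on both sides of $A$, the expression is a bilinear form in the two $j$-th factors. We may therefore apply Lemma 2 conditionally for $j=1,\dots,d$ in turn:
$$\big\|\,\|Sx\|^2-1\big\|_{L_p}\le13^d\,\big\|(a^1\otimes\cdots\otimes a^d)^\top A\,(b^1\otimes\cdots\otimes b^d)\big\|_{L_p}.$$
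Both tensors on the right are $p^d$-sparse unit vectors. The principal submatrix of $A$ on the union of their supports is symmetric, so its operator norm is at most $\delta_{2p^d}$. This proves (3). The last assertion follows from Lemma 3 and $\log(2N)\le d\log(2n)$. $\square$

## B Proofs for Section 4

**Proof of Lemma 5.** If $u=\pm v$, the left side is zero. Otherwise
$$w=\frac{u+v}{\|u+v\|},\qquad z=\frac{u-v}{\|u-v\|}$$
are orthonormal. Put $z_\pm=(w\pm z)/\sqrt2$, $F=\{u,z,z_+,z_-\}$ and $\rho=\max_{y\in F}|\|Qy\|-1|$.

If $\rho\ge1/2$, then
$$\big|\|Qu\|-\|Qv\|\big|\le\|u-v\|\,\|Qz\|\le(1+\rho)\|u-v\|\le3\rho\|u-v\|.$$
If $\rho<1/2$, polarization gives
$$\big|\|Qu\|^2-\|Qv\|^2\big|=\tfrac12\|u+v\|\,\|u-v\|\,\big|\|Qz_+\|^2-\|Qz_-\|^2\big|\le4\rho\|u-v\|,$$
because $(1+\rho)^2-(1-\rho)^2=4\rho$. Now divide by $\|Qu\|+\|Qv\|\ge1/2$. $\square$

**Proof of Lemma 6.** Write $X(x)=\|Sx\|-1$. For $t\ge0$ we have $|t-1|\le\min\{|t^2-1|,|t^2-1|^{1/2}\}$. So (2) gives, for unit rank-1 $x$ and even $p$,
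$$\|X(x)\|_{L_p}\le\kappa p^{d/2}. \tag{7}$$

Let $x=\bigotimes_ju^j$ and $\tilde x=\bigotimes_j\tilde u^j$ have unit factors. Pass from one to the other a factor at a time, applying Lemma 5 at step $j$ to
$$Qy=S(\tilde u^1\otimes\cdots\otimes\tilde u^{j-1}\otimes y\otimes u^{j+1}\otimes\cdots\otimes u^d).$$
The test vectors do not depend on $S$. Bounding the maximum over $F$ by a sum and using (7), we obtain
$$\|X(x)-X(\tilde x)\|_{L_p}\le32\kappa p^{d/2}\sum_j\|u^j-\tilde u^j\|. \tag{8}$$

Choose admissible sequences $(\mathcal A_l^j)_l$ for the sets $T^j$ such that
$$\sum_j\sup_{u\in T^j}\sum_{l\ge0}2^{ld/2}\operatorname{diam}\mathcal A_l^j(u)\le2\Gamma,$$
and fix a point in every cell. Given $x=\bigotimes_ju^j$ with $u^j\in T^j$, let $x_l$ be the tensor product of the points fixed in the cells $\mathcal A_l^j(u^j)$. Then $x_l\to x$. Since the partitions are nested, the cells at level $l$ determine both $x_l$ and $x_{l-1}$. There are at most $2^{d2^l}$ choices of these cells.

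Put $p_l=d2^{l+1}$, and let $l_0\ge0$ be the least integer with $d2^{l_0}\ge1+\eta$. By Markov's inequality, $\mathbb P(|Y|>e\|Y\|_{L_p})\le e^{-p}$. Apply this to every $X(x_{l_0})$ with $p=p_{l_0}$, and to every $X(x_l)-X(x_{l-1})$, $l>l_0$, with $p=p_l$. The total failure probability is at most
$$\sum_{l\ge l_0}2^{d2^l}e^{-d2^{l+1}}\le\sum_{k\ge1}e^{-k(1+\eta)}\le e^{-\eta}.$$
Outside this event, telescoping with (7) and (8) gives, for every $x$,
$$|X(x)|\le e\kappa p_{l_0}^{d/2}+32e\kappa\sum_{l>l_0}p_l^{d/2}\sum_j\operatorname{diam}\mathcal A_{l-1}^j(u^j)\le e\kappa p_{l_0}^{d/2}+64e\kappa(4d)^{d/2}\Gamma .$$
Finally, $p_{l_0}\le\max\{2d,4(1+\eta)\}$. Thus both $p_{l_0}^{d/2}$ and $(4d)^{d/2}\Gamma$ are at most $2^d\sqrt\Lambda$. $\square$

**Proof of Theorem 2.** In case 1, combine Lemmas 1 and 6.

In case 2, condition on $\Phi$ and combine Lemmas 4 and 6, using $\eta+1$ in place of $\eta$ in Lemmas 3, 4 and 6. The total failure probability is at most $2e^{-\eta-1}\le e^{-\eta}$, and the shift in $\eta$ affects only the constant $C$.

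In both cases, the hypothesis on $m$ gives $|\|Sx\|-1|\le\epsilon/3$ uniformly. Therefore
$$\big|\|Sx\|^2-1\big|\le\tfrac23\epsilon+\tfrac19\epsilon^2\le\phi(\epsilon).\qquad\square$$

## C Tightness of the Embedding Dimension

This appendix is not needed for Theorem 2. It explains the factor $\log^4(2n)+\eta$ in part 2. The examples use indicators of subspaces of a binary vector space, a standard obstruction for Hadamard sketches; compare [3, Section 5]. For $d=1$, Sun and Xu [14] show that dependence on $n$ persists even with two Hadamard blocks.

**Proposition 1.** *Let $k\ge2$ be a power of $2$, let $S$ be Tensor-SRHT, and take $T^1=\cdots=T^d=T$.*

1. *For $n=k^{2^k}$ there is a set $T$ with $\Gamma\le7dk^{d/2}$ such that, if $m\le k^{d+1}/4$, then (1) with $\epsilon=1/2$ holds with probability at most $\exp(-(2/\sqrt e)^k)$.*
2. *For $n=k$ and $\eta=2kd$ there is a set $T$ with $\Gamma=2d$ such that (1) with $\epsilon=1/2$ can hold with probability at least $1-e^{-\eta}$ only if $m\ge dk^{d+1}/2$.*

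**Proof.** For $n=k^r$, identify the coordinates with $\mathbb F_2^{\log_2n}=V_1\oplus\cdots\oplus V_r$, where the $V_t$ are coordinate subspaces with $k$ elements each. The entry of $H_n\mathbf 1_{V_t}$ at an index $a$ vanishes unless $a\perp V_t$. For uniform $a$, the events $a\perp V_t$ are independent and have probability $1/k$. Hence the events
$$E_t=\{\Phi(\mathbf 1_{V_t}^{\otimes d})=0\},\qquad t=1,\dots,r,$$
are independent, each with probability $(1-k^{-d})^m\ge e^{-2m/k^d}$.

For part 1, take $r=2^k$. Let $T$ consist of all vectors with entries $\pm k^{-1/2}$ on one $V_t$ and zero elsewhere, so $|T|=2^{2k}$. Use the trivial partition while $2^l\le k$ and singletons afterwards. This gives
$$\gamma_{2/d}(T)\le2\sum_{2^l\le k}2^{ld/2}\le7k^{d/2}.$$
On $E_t$, the sketch annihilates the tensor with factors $k^{-1/2}D_j\mathbf 1_{V_t}\in T$. The probability that no $E_t$ occurs is at most $(1-e^{-k/2})^{2^k}\le\exp(-(2/\sqrt e)^k)$.

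For part 2, take $r=1$ and $T=\{\pm k^{-1/2}\mathbf 1_{V_1}\}$. The guarantee fails if $E_1$ occurs and every $D_j=I$, which has probability at least $2^{-kd}e^{-2m/k^d}$. This is at most $e^{-2kd}$ only if $m\ge dk^{d+1}/2$. $\square$

Fix $d$ and let $k\to\infty$. Part 1 rules out any bound of the form $\Gamma^2\operatorname{polylog}(\Gamma)$, so the suppressed factor must depend on $n$. Part 2 shows that order $\eta^{d+1}$ rows are necessary even when $n\le\eta$, which matches the power of $\eta$ in Theorem 2.
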